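\documentclass[12pt, twoside, leqno]{article}

\usepackage{amsmath,amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\baselineskip=17pt

\title{A sharp one-quarter guarantee for the expected utility of constant dividends in a profitable Cram\'er-Lundberg model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the expected discounted utility of dividends paid until ruin from a Cram\'er-Lundberg reserve process with a continuous claim distribution, under the net profit condition. We prove that for each initial reserve there is one constant dividend rate which earns at least a quarter of the optimal value, simultaneously for all continuous nondecreasing concave utility functions vanishing at zero. If the dividend rate is bounded, it suffices to truncate this constant at the bound. The factor $1/4$ is best possible, even if the rate may depend on the utility. For the utility $c^\gamma$, the worst-case relative loss of the best constant rate is asymptotic to $\gamma\log(1/\gamma)$ as $\gamma\to0$.
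\end{abstract}

\section{Introduction}

The question of how an insurer should distribute its surplus goes back to De Finetti \cite{DeFin}. Gerber \cite{Gerb} posed it for the reserve process
\begin{equation*}
R_t=x+\mu t-\sum_{i=1}^{N_t}Y_i .
\end{equation*}
Here $x\ge0$ is the initial reserve, $\mu>0$ is the premium rate and $N$ is a Poisson process of intensity $\lambda>0$. The claims $Y_i$ are positive, i.i.d.\ and independent of $N$. We assume that their distribution function $F_Y$ is continuous and that the net profit condition holds:
\begin{equation}\label{eq:npc}
\mu>\lambda\E Y_1 .
\end{equation}

Fix a discount rate $\beta>0$ and a bound $c_0\in(0,\infty]$. A strategy is an adapted c\`adl\`ag process $c=(c_t)$ with values in $[0,c_0]$. It determines the regulated reserve and the ruin time
\begin{equation*}
X_t=R_t-\int_0^tc_s\,ds,\qquad \tau=\inf\{t\ge0\colon X_t<0\},
\end{equation*}
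and payments stop at $\tau$. By a \emph{utility function} we mean a continuous, nondecreasing and concave function $U$ on $[0,\infty)$ with $U(0)=0$ and $U\not\equiv0$. The value of a strategy and the value function are
\begin{equation*}
v_c(x)=\E_x\int_0^\tau e^{-\beta t}U(c_t)\,dt,\qquad v(x)=\sup_c v_c(x).
\end{equation*}
We write $V$ for the value function in the special case $U(c)=c$, $c_0=\infty$.

Hubalek and Schachermayer \cite{Hub} studied this criterion for a Brownian reserve. Baran and Palmowski \cite{BP} studied the Hamilton-Jacobi-Bellman (HJB) equation of the model above, and large reserves are treated in \cite{BCP}. Even for linear utility the optimal strategy can be complicated. It may have several bands \cite{AM}, and the optimality theorems for barrier and threshold strategies in \cite{Loeffen, LR, KLP} need assumptions on the shape of $F_Y$.

The simplest strategy pays at a constant rate $\delta$ until ruin. In \cite[Lemma 2.1]{BP} it is used, with $\delta=c_0$, to find the limit of $v$ at infinity. Its value is
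\begin{equation*}
v_\delta(x)=U(\delta)L_\delta(x),\qquad L_\delta(x)=\E_x\int_0^{\tau_\delta}e^{-\beta t}dt,
\end{equation*}
where $\tau_\delta=\inf\{t\ge0\colon R_t-\delta t<0\}$. We ask how much such a strategy can lose at a finite reserve, and whether shareholders with different utility functions can all be served by the same rate.

We prove in Theorem \ref{thm:main} that for each $x\ge0$ there is an explicit rate $\delta$, which depends on neither $U$ nor $c_0$, such that
\begin{equation*}
v_{\delta\wedge c_0}(x)\ge\tfrac14\,v(x)\qquad\text{for all $U$ and all $c_0$.}
\end{equation*}
Theorem \ref{thm:sharp} shows that $1/4$ cannot be increased, and it bounds the best factor for each fixed $U$ from both sides. Barrier strategies, in contrast, guarantee no positive fraction of $v$ (Remark \ref{rem:barrier}). Theorem \ref{thm:explicit} determines $v(x)/L_0(x)$ in closed form up to an absolute factor. The main tool is an upper bound for $V$ which needs no assumption on the shape of $F_Y$ (Theorem \ref{thm:upper}). We use neither the regularity of $v$ nor the existence of an optimal strategy.

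The closest earlier work known to us is that of Eisenberg and Kr\"uhner \cite{EK}. They estimate the loss from paying at the maximal rate, for a Brownian reserve and an exponential utility of the total discounted dividends. Their bound is additive and depends on the parameters. We know of no earlier guarantee for dividend strategies which is uniform in the utility function. The idea of seeking one decision that is nearly optimal for all concave objectives appears in resource allocation; see Goel and Meyerson \cite{GM}.

\section{Some properties of constant strategies}\label{sec:const}

We first reduce the problem to two inequalities which do not involve $U$.

\begin{lem}\label{lem:reduction}
Let $x\ge0$, $\delta>0$ and $n\ge1$. If
\begin{equation}\label{eq:two}
nL_\delta(x)\ge L_0(x)\qquad\text{and}\qquad n\delta L_\delta(x)\ge V(x),
\end{equation}
then $nv_{\delta\wedge c_0}(x)\ge v(x)$ for all $U$ and $c_0$. Also, if $V(x)\le bL_0(x)$ for some $b>0$, then $v(x)\le U(b\wedge c_0)L_0(x)$.
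\end{lem}
\begin{proof}
The function $c\mapsto U(c\wedge c_0)$ is concave, nondecreasing and nonnegative. Hence it has a supporting line $A+Bc$ at $\delta$ with $A,B\ge0$. Every strategy satisfies $\tau\le\tau_0$, so
\begin{equation*}
v(x)\le AL_0(x)+BV(x)\le n(A+B\delta)L_\delta(x)\le nU(\delta\wedge c_0)L_{\delta\wedge c_0}(x).
\end{equation*}
For the second statement take the supporting line at $b$.
\end{proof}

Let $\psi(\theta)=\mu\theta-\lambda(1-\E e^{-\theta Y_1})$, and let $\Phi$ be the unique positive root of $\psi(\theta)=\beta$. The inequalities \eqref{eq:two} do not depend on the units of money and time. We multiply all amounts of money by $\Phi$. Thus, \emph{until the end of Section \ref{sec:quarter}, we assume that $\Phi=1$.}

It is convenient to treat discounting as the arrival of an infinite claim. Let $\Pi$ be the measure on $(0,\infty]$ which equals $\lambda\,dF_Y$ on $(0,\infty)$ and has an atom $\beta$ at $\infty$. For $z\ge0$ put $u(z,y)=(1-e^{z-y})^+$, so that $u(z,\infty)=1$, and define
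\begin{equation*}
m_0(z)=\Pi((z,\infty]),\qquad m_n(z)=\int u(z,y)^n\,\Pi(dy)\quad(n\ge1).
\end{equation*}
These functions are continuous and decrease to $\beta$. For $n\ge1$ we have $m_n'=n(m_n-m_{n-1})$, and $\Phi=1$ means that $m_1(0)=\mu$. We write
\begin{equation*}
M=m_2(0),\qquad K(x)=\int_0^xm_1(z)\,dz,\qquad I(x)=\int_0^xm_2(z)\,dz .
\end{equation*}
Since $m_1=m_2-m_2'/2$,
\begin{equation}\label{eq:KI}
K(x)=\tfrac12\bigl(M-m_2(x)\bigr)+I(x).
\end{equation}

For real $\theta\ge1$ define
\begin{equation*}
k_\theta(z)=\int\bigl(1-e^{\theta(z-y)}\bigr)^+\Pi(dy),\qquad r_\theta=m_1-\frac{k_\theta}{\theta},\qquad
\delta_\theta=r_\theta(0)=\frac{\psi(\theta)-\beta}{\theta}.
\end{equation*}
Then $k_1=m_1$, $k_\theta\ge\beta$ and $k_\theta'=\theta(k_\theta-m_0)\le0$. Comparing the last identity with its case $\theta=1$ gives $k_\theta=m_1-r_\theta'$. Therefore
\begin{equation}\label{eq:Ktheta}
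K_\theta(x):=\int_0^xk_\theta(z)\,dz=\delta_\theta+K(x)-r_\theta(x).
\end{equation}
We also have
\begin{equation*}
r_\theta(z)=\int\int_0^{u(z,y)}\bigl(1-(1-s)^{\theta-1}\bigr)\,ds\,\Pi(dy).
\end{equation*}
Hence $r_\theta(z)$ is nonincreasing in $z$, nondecreasing in $\theta$, and at least $\beta(1-1/\theta)$. The map $\theta\mapsto\delta_\theta$ is an increasing bijection from $[1,\infty)$ onto $[0,\mu)$. Since $0\le u\le1$,
\begin{equation}\label{eq:r234}
r_2=\tfrac12m_2,\qquad r_3=m_2-\tfrac13m_3\ge\tfrac23m_2,\qquad
r_4=\tfrac32m_2-m_3+\tfrac14m_4\ge\tfrac34m_2 .
\end{equation}

For continuous $h$ and $f\in C^1[0,\infty)$ let
\begin{equation*}
(h\star f)(x)=h(x)f(0)+\int_0^xh(x-s)f'(s)\,ds .
\end{equation*}
On $C^1[0,\infty)$ this Stieltjes convolution is commutative and associative. Its unit is the constant $1$, and $(h\star f)'=h(0)f'+h'\star f$. If $f$ is nonnegative and nondecreasing, then $h\ge0$ on $[0,x]$ implies $(h\star f)(x)\ge0$.

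Consider the operator
\begin{equation*}
\A f(x)=\mu f'(x)-(\beta+\lambda)f(x)+\lambda\int_0^xf(x-y)\,dF_Y(y)=\mu f'(x)-(m_0\star f)(x).
\end{equation*}
From $k_\theta(0)=\theta(\mu-\delta_\theta)$ and $k_\theta'=\theta(k_\theta-m_0)$ we obtain
\begin{equation}\label{eq:WH}
\A f-\delta_\theta f'=\tfrac1\theta(k_\theta\star f)'-k_\theta\star f .
\end{equation}
This is a form of the Wiener-Hopf factorization; see \cite{Kyp}. If $f\in C^1[0,\infty)$ is extended by zero to $(-\infty,0)$, then for every strategy Dynkin's formula gives
\begin{equation}\label{eq:Dynkin}
\E_x\bigl[e^{-\beta(t\wedge\tau)}f(X_{t\wedge\tau})\bigr]
=f(x)+\E_x\int_0^{t\wedge\tau}e^{-\beta s}\bigl(\A f(X_s)-c_sf'(X_s)\bigr)ds .
\end{equation}
All terms are bounded, because before $t\wedge\tau$ both the reserve and the accumulated dividends lie in $[0,x+\mu t]$.

We write $\ell_\theta=L_{\delta_\theta}$, so that $\ell_1=L_0$. The first identity below is a version of the defective renewal equation of Gerber and Shiu \cite{GS}.

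\begin{lem}\label{lem:renewal}
For $\theta\ge1$ the function $\ell_\theta$ is nondecreasing and continuously differentiable, and $k_\theta\star\ell_\theta=1$. Moreover,
\begin{equation}\label{eq:compare}
\ell_\theta=\Bigl(\frac1\theta+r_\theta\star\ell_\theta\Bigr)\star L_0\ge\frac{L_0}{\theta}.
\end{equation}
\end{lem}
\begin{proof}
The equation $k_\theta\star f=1$ is equivalent to $f(0)=1/k_\theta(0)$ and $k_\theta(0)f'=(-k_\theta')\star f$. This is a linear Volterra equation for $f'$ with continuous nonnegative data, so it has a continuous solution $f'\ge0$. As $k_\theta\ge\beta$, we have $f\le1/\beta$. By \eqref{eq:WH}, $\A f-\delta_\theta f'=-1$. Since $\delta_\theta<\mu$, ruin under the rate $\delta_\theta$ occurs only by a jump below zero. Letting $t\to\infty$ in \eqref{eq:Dynkin} shows that $f=\ell_\theta$.

Next, $m_1=k_\theta/\theta+r_\theta$ gives $m_1\star\ell_\theta=1/\theta+r_\theta\star\ell_\theta$. Convolving with $L_0$ and using $m_1\star L_0=1$ yields \eqref{eq:compare}.
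\end{proof}

The next lemma adapts Erickson's bounds for renewal functions \cite{Erickson}.

\begin{lem}\label{lem:Erickson}
For $x>0$, $\theta\ge1$ and $\delta\ge\delta_\theta$,
\begin{equation*}
L_0(x)\le\frac{2x}{K(x)},\qquad L_\delta(x)\ge\frac{x}{\delta+K(x)-r_\theta(x)}>0 .
\end{equation*}
\end{lem}
\begin{proof}
Integrating $k_\vartheta\star\ell_\vartheta=1$ gives $(K_\vartheta\star\ell_\vartheta)(x)=x$ for every $\vartheta\ge1$. In particular $2x=(K\star L_0)(2x)\ge K(x)L_0(x)$.

If $\delta<\mu$, then $\delta=\delta_\vartheta$ for some $\vartheta\ge\theta$, and $x\le K_\vartheta(x)\ell_\vartheta(x)$. The second bound follows from \eqref{eq:Ktheta} and $r_\vartheta\ge r_\theta$. If $\delta\ge\mu$, the regulated reserve never exceeds $x$. Then \eqref{eq:Dynkin} with $f(z)=z$ gives
\begin{equation*}
x\le\Bigl(\delta-\mu+\int_0^xm_0(z)\,dz\Bigr)L_\delta(x)=\bigl(\delta+K(x)-m_1(x)\bigr)L_\delta(x),
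\end{equation*}
and it remains to note that $m_1\ge r_\theta$.
\end{proof}

The net profit condition enters our guarantees only through the following lemma.

\begin{lem}\label{lem:npc}
For all $x\ge0$,
\begin{equation*}
K(x)\le\beta(1+x)\le(1+x)\,m_2(x),\qquad M+I(x)\le\beta(3+x).
\end{equation*}
\end{lem}
\begin{proof}
By $\psi(1)=\beta$ and \eqref{eq:npc},
\begin{equation*}
\int_0^\infty(m_1(z)-\beta)\,dz=\lambda\E\bigl(Y_1-1+e^{-Y_1}\bigr)=\lambda\E Y_1-\mu+\beta<\beta .
\end{equation*}
Together with $m_1\ge m_2\ge\beta$, this proves the first claim. Put $S=\int_0^\infty(m_2(z)-\beta)\,dz\ge0$. Subtracting $\beta x$ from \eqref{eq:KI} and letting $x\to\infty$ gives $\frac12(M-\beta)+S\le\beta$. Hence $M+I(x)\le M+2S+\beta x\le\beta(3+x)$.
\end{proof}

\section{An upper bound for the expected dividends}\label{sec:upper}

We look for a supersolution of the HJB equation of the linear problem, that is, a function $w\ge0$ with $\A w\le0$ and $w'\ge1$. By \eqref{eq:WH} the first inequality is easy to arrange. The second amounts to a pointwise lower bound for a renewal density, which need not be monotone. The following lemma provides it.

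\begin{lem}\label{lem:key}
Let $j=\frac12(M+m_2)$ and $\Lambda=j\star L_0$. Then $\Lambda'(x)>0$ for all $x\ge0$.
\end{lem}
\begin{proof}
Put $g=-j'=m_1-m_2\ge0$. Since
\begin{equation}\label{eq:gmono}
e^{-z}g(z)=\int e^{-y}u(z,y)\,\Pi(dy),
\end{equation}
the function $e^{-z}g(z)$ is nonincreasing. We have $\Lambda(0)=M/\mu>0$ and $m_1\star\Lambda=j$. Differentiating the last identity gives
\begin{equation}\label{eq:Lambdaprime}
\mu\Lambda'=m_0\star\Lambda-j-g .
\end{equation}

Suppose that the lemma is false, and let $a\ge0$ be the smallest point with $\Lambda'(a)\le0$. Let $\nu$ be the measure on $[0,a]$ with an atom $\Lambda(0)$ at zero and density $\Lambda'$ on $(0,a)$. It is positive and charges every neighbourhood of $a$. Put
\begin{equation*}
Q_n=\int m_n(a-s)\,\nu(ds)\quad(n=0,1,2),\qquad \eta=\int e^{-s}\nu(ds).
\end{equation*}
Then $Q_1=j(a)$, $Q_2>0$, and
\begin{equation}\label{eq:gnu}
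\int g(a-s)\,\nu(ds)=j(a)-Q_2\ge0 .
\end{equation}

\emph{Step 1.} The numbers $Q_0,Q_1,Q_2$ are the moments of $u(a-s,y)$ under the measure $\nu(ds)\Pi(dy)$ restricted to $\{y>a-s\}$. This function equals $1$ on $\{y=\infty\}$ and is less than $1$ on $\{a-s<y<\infty\}$, and both sets have positive measure. So the Cauchy-Schwarz inequality is strict:
\begin{equation}\label{eq:CS}
j(a)^2<Q_0Q_2 .
\end{equation}

\emph{Step 2.} We show that
\begin{equation}\label{eq:Q2}
Q_2\le j(a)\,\eta .
\end{equation}
Let $J(z)=\int_0^ze^{-t}j(t)\,dt$ and $P(z)=J(z)+e^{-z}j(z)$. Then $P'(z)=-e^{-z}g(z)$ and
\begin{equation*}
\int_0^ze^{-t}m_1(t)\,dt=P(z)-e^{-z}m_2(z).
\end{equation*}
Indeed, both sides vanish at $0$, and $m_2'=-2g$ shows that the derivative of the right side is $e^{-z}(m_2+g)=e^{-z}m_1$. Multiply $(m_1\star\Lambda)(t)=j(t)$ by $e^{-t}$ and integrate over $[0,a]$. By Fubini's theorem,
\begin{equation*}
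J(a)=\int e^{-s}P(a-s)\,\nu(ds)-e^{-a}Q_2 .
\end{equation*}
Since \eqref{eq:gmono} is nonincreasing, for $0\le z\le a$ we have
\begin{equation*}
P(z)=P(a)+\int_z^ae^{-t}g(t)\,dt\le P(a)+ae^{-z}g(z).
\end{equation*}
We insert this with $z=a-s$ and use \eqref{eq:gnu} to get
\begin{equation*}
J(a)\le P(a)\eta+ae^{-a}\bigl(j(a)-Q_2\bigr)-e^{-a}Q_2 .
\end{equation*}
The function $e^{-t}j(t)$ decreases, so $ae^{-a}\le J(a)/j(a)$. Consequently
\begin{equation*}
J(a)\le P(a)\eta+J(a)-Q_2\Bigl(\frac{J(a)}{j(a)}+e^{-a}\Bigr)=J(a)+P(a)\Bigl(\eta-\frac{Q_2}{j(a)}\Bigr).
\end{equation*}
As $P(a)>0$, this proves \eqref{eq:Q2}.

\emph{Step 3.} The monotonicity of \eqref{eq:gmono} also gives $g(a-s)\ge e^{-s}g(a)$. By \eqref{eq:gnu} and \eqref{eq:Q2},
\begin{equation*}
j(a)-Q_2\ge g(a)\eta\ge g(a)Q_2/j(a).
\end{equation*}
Thus $Q_2\,(j(a)+g(a))\le j(a)^2$, and \eqref{eq:CS} yields $Q_0>j(a)+g(a)$. By \eqref{eq:Lambdaprime} this means that $\Lambda'(a)>0$, a contradiction.
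\end{proof}

\begin{thm}\label{thm:upper}
Let $\Phi=1$ and $w=(M+I)\star L_0$. Then for all $x\ge0$,
\begin{equation*}
V(x)\le\min\{w(x),\,x+1\}\qquad\text{and}\qquad w(x)\le x+ML_0(x).
\end{equation*}
\end{thm}
\begin{proof}
We have $w\ge0$ and $m_1\star w=M+I$. Hence \eqref{eq:WH} with $\theta=1$ gives $\A w=m_2-M-I\le0$. By \eqref{eq:KI}, $M+I=K+j$. Since $(K\star L_0)(x)=x$, it follows that $w(x)=x+\Lambda(x)$, and so $w'\ge1$ by Lemma \ref{lem:key}. For any strategy, \eqref{eq:Dynkin} now gives
\begin{equation*}
\E_x\int_0^{t\wedge\tau}e^{-\beta s}c_s\,ds\le w(x).
\end{equation*}
Letting $t\to\infty$ proves $V\le w$. From $j\le M$ we get $\Lambda\le ML_0$.

The bound $V(x)\le x+1$ is standard. The dividends paid by time $t$ do not exceed $\sup_{s\le t}R_s$. Hence $V(x)\le\E_x\sup_{s\le T}R_s$, where $T$ is an independent exponential time of rate $\beta$. The variable $\sup_{s\le T}R_s-x$ is exponential with rate $\Phi=1$; see \cite[Chapter 8]{Kyp}.
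\end{proof}

\section{One rate for all utility functions}\label{sec:quarter}

We need two criteria for \eqref{eq:two} with $n=4$. The first uses the bound $V\le w$ and is suited to small reserves. The second uses the bound $V(x)\le x+1$.

\begin{lem}\label{lem:small}
Let $1<\theta\le4$ and $x\ge0$. Suppose that $4\delta_\theta\ge\theta M$ and
\begin{equation}\label{eq:small}
4\delta_\theta\,r_\theta(z)\ge K_\theta(z)\,\frac{I(z)}{z}\qquad\text{for }0<z\le x .
\end{equation}
Then \eqref{eq:two} holds with $n=4$ and $\delta=\delta_\theta$.
\end{lem}
\begin{proof}
The first inequality in \eqref{eq:two} follows from \eqref{eq:compare}. Since $r_\theta$ is nonincreasing, Lemma \ref{lem:Erickson} and \eqref{eq:Ktheta} give
\begin{equation*}
(r_\theta\star\ell_\theta)(z)\ge r_\theta(z)\ell_\theta(z)\ge zr_\theta(z)/K_\theta(z)\qquad(z>0).
\end{equation*}
Therefore $4\delta_\theta(1/\theta+r_\theta\star\ell_\theta)\ge M+I$ on $[0,x]$. Convolving with $L_0$ and using \eqref{eq:compare}, we obtain $4\delta_\theta\ell_\theta(x)\ge w(x)\ge V(x)$.
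\end{proof}

\begin{lem}\label{lem:large}
Suppose that $x\ge1/3$ and
\begin{equation}\label{eq:large}
(1-x)K(x)\le\tfrac32\,x\,m_2(x).
\end{equation}
Then \eqref{eq:two} holds with $n=4$ and $\delta=\max\{\delta_4,\,K(x)+\frac34m_2(x)\}$.
\end{lem}
\begin{proof}
Write $K=K(x)$ and $\rho=\frac34m_2(x)$. By Lemma \ref{lem:Erickson} and \eqref{eq:r234},
\begin{equation*}
L_\delta(x)\ge\frac{x}{\delta+K-\rho}.
\end{equation*}
If $\delta=K+\rho$, then $L_\delta(x)\ge x/(2K)\ge L_0(x)/4$. If $\delta=\delta_4$, then $L_\delta(x)\ge L_0(x)/4$ by \eqref{eq:compare}.

For the second inequality suppose first that $K\le\rho$. Then $4\delta L_\delta(x)\ge4x\ge x+1$. If $K>\rho$, then $\delta/(\delta+K-\rho)$ increases with $\delta$. Using $\delta\ge K+\rho$ and \eqref{eq:large}, we get
\begin{equation*}
4\delta L_\delta(x)\ge2x+\frac{2x\rho}{K}\ge x+1 .
\end{equation*}
In both cases $4\delta L_\delta(x)\ge V(x)$ by Theorem \ref{thm:upper}.
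\end{proof}

We can now prove the main result. Its statement does not depend on the normalization $\Phi=1$.

\begin{thm}\label{thm:main}
Let $F_Y$ be continuous and let \eqref{eq:npc} hold. For every $\beta>0$ and $x\ge0$ there is $\delta>0$ such that
\begin{equation*}
v_{\delta\wedge c_0}(x)\ge\tfrac14\,v(x)
\end{equation*}
for every utility function $U$ and every $c_0\in(0,\infty]$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:reduction} it suffices to show that Lemma \ref{lem:small} or Lemma \ref{lem:large} applies. Multiplying $\mu$, $\lambda$, $\beta$ and all dividend rates by a common constant only changes the unit of time. So we may assume that $M=1$ as well as $\Phi=1$.

If $x\ge1$, then \eqref{eq:large} is trivial. If $1/2\le x\le1$, then Lemma \ref{lem:npc} gives
\begin{equation*}
(1-x)K(x)\le(1-x^2)m_2(x)\le\tfrac32xm_2(x).
\end{equation*}
Thus Lemma \ref{lem:large} covers all $x\ge1/2$. From now on let $x<1/2$.

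For a given $z\in(0,1/2]$ write $p=m_2(z)$, $I=I(z)$ and $q=I/z$. Then $p\le q\le1$. By \eqref{eq:KI} and Lemma \ref{lem:npc}, $\frac12(1-p)+I\le(1+z)p$, that is,
\begin{equation}\label{eq:excess}
0\le I-pz\le\tfrac12(3p-1).
\end{equation}
In particular $p\ge1/3$. Next, $m_2(t)$ is a convex function of $e^t$. Hence
\begin{equation*}
m_2(t)\le1-(1-p)\frac{e^t-1}{e^z-1}\qquad(0\le t\le z).
\end{equation*}
Since $e^z-1\ge z+z^2/2+z^3/6$, the average of the last fraction over $[0,z]$ is
\begin{equation*}
\frac1z-\frac1{e^z-1}\ge\frac{3+z}{6+3z+z^2}\ge\frac49 .
\end{equation*}
It follows that
\begin{equation}\label{eq:chord}
q\le\frac{5+4p}{9}.
\end{equation}
We distinguish two cases.

\medskip\noindent
\textbf{I.} $\delta_3\ge3/4$.\\
We apply Lemma \ref{lem:small} with $\theta=3$. By \eqref{eq:Ktheta} and \eqref{eq:r234}, condition \eqref{eq:small} follows from
\begin{equation*}
\tfrac83\,p\ge q\Bigl(1+\tfrac43\bigl(K(z)-\tfrac23p\bigr)^+\Bigr).
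\end{equation*}
If $K(z)\le\frac23p$, this holds by \eqref{eq:chord} and $p\ge1/3$. Otherwise, by \eqref{eq:KI}, it says that
\begin{equation*}
D:=q(15-14p+12I)-24p\le0 .
\end{equation*}
We have $qI=pI+q(I-pz)$. So \eqref{eq:excess} and \eqref{eq:chord} give
\begin{equation*}
9D\le(5+4p)(9+4p)+108pI-216p .
\end{equation*}

For $1/3\le p\le1/2$ we use $I\le2p-\frac12$, which follows from \eqref{eq:excess}. Then $9D\le232p^2-214p+45$. This convex polynomial equals $-5/9$ at $p=1/3$ and $-4$ at $p=1/2$.

For $1/2\le p\le1$ we use $I\le1/2$. Then $9D\le16p^2-106p+45$. This convex polynomial equals $-4$ at $p=1/2$ and $-45$ at $p=1$. Hence $D<0$ in both ranges.

\medskip\noindent
\textbf{II.} $\delta_3<3/4$.\\
Write $\xi=e^{-y}$. By \eqref{eq:r234} we now have $m_3(0)>3/4$, so
\begin{equation}\label{eq:xi}
\int(1-\xi)^2\,\Pi(dy)=1,\qquad\int\xi(1-\xi)^2\,\Pi(dy)<\tfrac14 .
\end{equation}
For $t\ge1$, $b=(1+t)^2/4$ and $\xi\in[0,1]$ we claim that
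\begin{equation*}
\bigl((1-t\xi)^+\bigr)^2\ge(1-\xi)^2(1-b\xi).
\end{equation*}
This is clear if $b\xi\ge1$. Otherwise put $\sigma=\sqrt{1-b\xi}$. The claim then follows from
\begin{equation*}
1-(1-\xi)\sigma=\xi\Bigl(\frac{b}{1+\sigma}+\sigma\Bigr)\ge\xi\bigl(2\sqrt b-1\bigr)=t\xi .
\end{equation*}
Taking $t=e^z$ and integrating with the help of \eqref{eq:xi}, we find that
\begin{equation*}
m_2(z)\ge1-\tfrac1{16}(1+e^z)^2 .
\end{equation*}
The inequality $(1+e^z)^2\le16z$ holds at $z=2/5$ and at $z=1/2$, because $e^{2/5}<1.5$ and $e^{1/2}<1.7$. By convexity it holds between these points. Therefore
\begin{equation}\label{eq:m2lower}
m_2(z)\ge1-z\qquad(2/5\le z\le1/2).
\end{equation}

If $2/5<x<1/2$, then \eqref{eq:KI} and \eqref{eq:m2lower} give $K(x)\le\frac32x$ and $1-x\le m_2(x)$. So \eqref{eq:large} holds and Lemma \ref{lem:large} applies.

If $x\le2/5$, we apply Lemma \ref{lem:small} with $\theta=2$. Here $4\delta_2=2M$, and \eqref{eq:small} reads $p\ge q(1-p+zq)$. For $z\le2/5$, \eqref{eq:chord} gives
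\begin{equation*}
q(1-p+zq)\le\frac{5+4p}{9}\cdot\frac{55-37p}{45}.
\end{equation*}
The right side is at most $p$ exactly when $148p^2+370p\ge275$. By \eqref{eq:m2lower} we have $p\ge m_2(2/5)\ge3/5$, and so $148p^2+370p\ge275.28$. This settles the last case.
\end{proof}

\begin{rem}
The proof identifies the rate. In units with $\Phi=1$ it is
\begin{equation*}
\delta=\begin{cases}
\delta_3,&\text{if $4\delta_3\ge3M$ and $x<1/2$,}\\
\delta_2,&\text{if $4\delta_3<3M$ and $x\le2/5$,}\\
\max\{\delta_4,\,K(x)+\frac34m_2(x)\},&\text{otherwise.}
\end{cases}
\end{equation*}
At $x=0$ condition \eqref{eq:small} is empty, so $\delta_2$ always works. In the original units this rate equals $(\psi(2\Phi)-\beta)/(2\Phi)$.
\end{rem}

\begin{rem}
In \cite{BP} dividends are not allowed to cause ruin. For a constant rate this matters only if $\delta\wedge c_0>\mu$. One then lowers the rate to $\mu$ when the reserve reaches zero, which can only increase the value of the strategy. With this modification Theorem \ref{thm:main} holds under that convention too.
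\end{rem}

\begin{rem}
Without \eqref{eq:npc} our method gives the factor $1/6$. By \eqref{eq:compare}, the rate $\delta=\delta_2$ satisfies $L_\delta\ge L_0/2$ and $\delta L_\delta\ge ML_0/4$. By Lemma \ref{lem:Erickson}, for $x>0$ the rate $\delta=K(x)$ satisfies $L_\delta(x)\ge L_0(x)/4$ and $\delta L_\delta(x)\ge x/2$. Since $V(x)\le x+ML_0(x)$, one of these two rates satisfies \eqref{eq:two} with $n=6$. We do not know whether $1/4$ remains valid in this generality.
\end{rem}

\section{The best factor for a fixed utility function}

We return to arbitrary units. The next theorem compares $v$ with the utility of the rate $\beta(x+3/\Phi)$. It also bounds the discounted lifetime lost by paying a fraction of this rate.

\begin{thm}\label{thm:explicit}
Let $F_Y$ be continuous, let \eqref{eq:npc} hold, and put $\bar c=\beta(x+3/\Phi)$. Then for all $x\ge0$ and $\delta\ge0$,
\begin{equation}\label{eq:lifetime}
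L_\delta(x)\ge\Bigl(1-\frac{9\delta}{\bar c}\Bigr)L_0(x).
\end{equation}
Moreover, for all $U$ and $c_0$,
\begin{equation}\label{eq:twosided}
\tfrac1{36}\,U(\bar c\wedge c_0)L_0(x)\le v(x)\le U(\bar c\wedge c_0)L_0(x).
\end{equation}
\end{thm}
\begin{proof}
Choose units in which $\Phi=\beta=1$, so that $\bar c=3+x$ and $L_0\le1$. The function $M+I$ increases. Hence Theorem \ref{thm:upper} and Lemma \ref{lem:npc} give
\begin{equation*}
V(x)\le\bigl(M+I(x)\bigr)L_0(x)\le\bar c\,L_0(x).
\end{equation*}
The upper bound in \eqref{eq:twosided} now follows from Lemma \ref{lem:reduction}.

By Lemma \ref{lem:npc}, $K(z)\le1+z$ and $\delta_2-r_2(z)\le\frac12(M-1)\le1$. So Lemma \ref{lem:Erickson} yields
\begin{equation}\label{eq:simple}
L_\delta(z)\ge\frac{z}{1+\delta+z},\qquad \ell_2(z)\ge\frac{z}{2+z}\qquad(z\ge0).
\end{equation}
If $\delta\ge1/2$, then
\begin{equation*}
1-\frac{L_\delta(x)}{L_0(x)}\le1-L_\delta(x)\le\frac{3\delta}{1+x}\le\frac{9\delta}{3+x}.
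\end{equation*}
If $\delta<1/2$, put $\theta=1/(1-\delta)<2$. Then $r_\theta\ge\delta$ everywhere, and in particular $\delta_\theta\ge\delta$. By \eqref{eq:compare},
\begin{equation*}
L_\delta(x)\ge\ell_\theta(x)\ge(1-\delta)L_0(x)+\delta(\ell_\theta\star L_0)(x)
\ge(1-\delta)L_0(x)+\delta\,\ell_2(\tfrac x2)L_0(\tfrac x2).
\end{equation*}
This gives $L_0(x)-L_\delta(x)\le\delta L_0(x)$. Together with \eqref{eq:simple} it also gives, for $x>0$,
\begin{equation*}
L_0(x)-L_\delta(x)\le\delta\Bigl(\frac4{4+x}+\frac2{2+x}\Bigr)\le\frac{6\delta}{1+x}\le\frac{6\delta}{x}L_0(x).
\end{equation*}
Since $\min\{1,6/x\}\le9/(3+x)$, we obtain \eqref{eq:lifetime}.

Finally, the constant rate $\delta=(\bar c\wedge c_0)/18$ has $L_\delta(x)\ge L_0(x)/2$ by \eqref{eq:lifetime}, and $U(\delta)\ge U(\bar c\wedge c_0)/18$ by concavity. This proves the lower bound in \eqref{eq:twosided}.
\end{proof}

For a utility function $U$ and $c_0=\infty$ define
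\begin{equation*}
\kappa(U)=\inf\ \sup_{\delta\ge0}\frac{v_\delta(x)}{v(x)}.
\end{equation*}
The infimum runs over all $x\ge0$, $\beta>0$ and all models with continuous $F_Y$ that satisfy \eqref{eq:npc}. Here the rate is allowed to depend on $U$.

\begin{thm}\label{thm:sharp}
For every utility function $U$ we have $\kappa(U)\ge1/4$ and
\begin{equation}\label{eq:kappa}
\inf_{b>0}\max_{0\le s\le1}\frac{(1-s)\,U(sb/9)}{U(b)}\le\kappa(U)\le\inf_{b>0}\max_{0\le s\le1}\frac{(1-s)\,U(sb)}{U(b)}.
\end{equation}
In particular, for $U_\gamma(c)=c^\gamma$ with $0<\gamma\le1$,
\begin{equation}\label{eq:power}
9^{-\gamma}\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}}\le\kappa(U_\gamma)\le\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}}.
\end{equation}
Hence $\kappa(U_1)=\lim_{\gamma\to1}\kappa(U_\gamma)=1/4$, and $1-\kappa(U_\gamma)\sim\gamma\log(1/\gamma)$ as $\gamma\to0$.
\end{thm}
\begin{proof}
Theorem \ref{thm:main} gives $\kappa(U)\ge1/4$. Theorem \ref{thm:explicit} with $\delta=s\bar c/9$ gives the lower bound in \eqref{eq:kappa}.

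For the upper bound fix $b>0$ and any continuous claim distribution with finite mean. Let $x=0$ and $\mu=b+\lambda\E Y_1$. We first let $\beta\to0$. By the classical formula for the survival probability at zero reserve (see \cite{Schmidli}),
\begin{equation*}
\beta L_\delta(0)\to\Pb_0(\tau_\delta=\infty)=
\begin{cases}(b-\delta)/(\mu-\delta),&0\le\delta<b,\\ 0,&\delta\ge b.\end{cases}
\end{equation*}
The convergence is uniform on $[0,\mu]$, since the functions are monotone in $\delta$ and the limit is continuous. For $\delta>\mu$ we have $L_\delta(0)=0$. Therefore
\begin{equation}\label{eq:constlimit}
\lim_{\beta\to0}\ \sup_{\delta\ge0}\beta v_\delta(0)\le\frac{b}{\mu-b}\max_{0\le s\le1}(1-s)U(sb).
\end{equation}

Now consider the strategy which pays nothing until the reserve first reaches a level $h$, and afterwards pays at a constant rate $\delta<b$. The level $h$ is reached before ruin with probability at least $b/\mu$. Hence
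\begin{equation*}
\liminf_{\beta\to0}\beta v(0)\ge\frac b\mu\,\Pb_h(\tau_\delta=\infty)\,U(\delta).
\end{equation*}
Letting $h\to\infty$ and then $\delta\uparrow b$, we obtain
\begin{equation}\label{eq:optlimit}
\liminf_{\beta\to0}\beta v(0)\ge\frac b\mu\,U(b).
\end{equation}
Divide \eqref{eq:constlimit} by \eqref{eq:optlimit} and let $\lambda\to\infty$, so that $\mu/(\mu-b)\to1$. This proves \eqref{eq:kappa}.

The maximum of $(1-s)s^\gamma$ is attained at $s=\gamma/(1+\gamma)$, which gives \eqref{eq:power}. The upper bound there is continuous in $\gamma$ and equals $1/4$ at $\gamma=1$. As $\gamma\to0$, the logarithms of both bounds equal $-\gamma\log(1/\gamma)+O(\gamma)$.
\end{proof}

\begin{rem}
The strategy behind \eqref{eq:optlimit} uses only rates below $b$. So the factor $1/4$ in Theorem \ref{thm:main} is also sharp for each fixed bound $c_0$ and each fixed claim distribution. Letting $\gamma\uparrow1$ shows that it is sharp among the strictly concave utilities with the Inada conditions considered in \cite{BP}.
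\end{rem}

\begin{rem}\label{rem:barrier}
Barrier strategies have no guarantee of this kind. Let $c_0=\infty$, suppose that $U(c)/c\to0$ as $c\to\infty$, and take the models from the last proof. A barrier strategy started at zero pays only at the rates $0$ and $\mu$. By the bound $V\le\bar cL_0$ from the proof of Theorem \ref{thm:explicit}, its value is at most
\begin{equation*}
\frac{U(\mu)}{\mu}V(0)\le\frac{U(\mu)}{\mu}\cdot\frac{3\beta}{\Phi}L_0(0).
\end{equation*}
As $\beta\to0$ we have $\beta/\Phi\to\psi'(0+)=b$ and $\beta L_0(0)\to b/\mu$. By \eqref{eq:optlimit}, the best barrier strategy then earns asymptotically at most the fraction $3bU(\mu)/(\mu U(b))$ of $v(0)$. This fraction tends to zero as $\lambda\to\infty$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AM} P. Azcue and N. Muler, \emph{Optimal reinsurance and dividend distribution policies in the Cram\'er-Lundberg model}, Math. Finance 15 (2005), 261--308.

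\bibitem{BCP} S. Baran, C. Constantinescu and Z. Palmowski, \emph{Asymptotic expected utility of dividend payments in a classical collective risk process}, Risks 11 (2023), article 64.

\bibitem{BP} S. Baran and Z. Palmowski, \emph{Optimizing expected utility of dividend payments for a Cram\'er-Lundberg risk process}, arXiv:1110.5446.

\bibitem{DeFin} B. De Finetti, \emph{Su un'impostazione alternativa della teoria collettiva del rischio}, Trans. XV Intern. Congress Act. 2 (1957), 433--443.

\bibitem{EK} J. Eisenberg and P. Kr\"uhner, \emph{Suboptimal control of dividends under exponential utility}, arXiv:1809.01983.

\bibitem{Erickson} K. B. Erickson, \emph{The strong law of large numbers when the mean is undefined}, Trans. Amer. Math. Soc. 185 (1973), 371--381.

\bibitem{Gerb} H. U. Gerber, \emph{Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess}, Mitt. Verein. Schweiz. Versicherungsmath. 69 (1969), 185--228.

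\bibitem{GS} H. U. Gerber and E. S. W. Shiu, \emph{On the time value of ruin}, N. Am. Actuar. J. 2 (1998), 48--72.

\bibitem{GM} A. Goel and A. Meyerson, \emph{Simultaneous optimization via approximate majorization for concave profits or convex costs}, Algorithmica 44 (2006), 301--323.

\bibitem{Hub} F. Hubalek and W. Schachermayer, \emph{Optimizing expected utility of dividend payments for a Brownian risk process and a peculiar nonlinear ODE}, Insurance Math. Econom. 34 (2004), 193--225.

\bibitem{Kyp} A. E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{KLP} A. E. Kyprianou, R. Loeffen and J.-L. P\'erez, \emph{Optimal control with absolutely continuous strategies for spectrally negative L\'evy processes}, J. Appl. Probab. 49 (2012), 150--166.

\bibitem{Loeffen} R. L. Loeffen, \emph{On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes}, Ann. Appl. Probab. 18 (2008), 1669--1680.

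\bibitem{LR} R. L. Loeffen and J.-F. Renaud, \emph{De Finetti's optimal dividends problem with an affine penalty function at ruin}, Insurance Math. Econom. 46 (2010), 98--108.

\bibitem{Schmidli} H. Schmidli, \emph{Stochastic Control in Insurance}, Springer, 2008.

\end{thebibliography}

\end{document}
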